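# Relaxed componentwise fractional programming with linking constraints

Claude

*Autonomous unpublished manuscript*

Keywords: fractional programming, componentwise programming, linking constraints, under-relaxation, resource allocation.

The ratio of a non-negative concave function to a positive convex function is maximized over compact convex component sets tied together by $m$ linking conditions. The functions are differentiable apart from separable terms and terms in the linear linking quantities, and a Slater point is required for non-separable linking inequalities. Mjelde's algorithm, which treats $m=0$, is extended as follows: groups of components are optimized exactly, in rounds that cover every set of $m+1$ components, and a fraction $\theta$ of each step is taken.

For $0<\theta<1$ and rounds of bounded length the objective values converge to the optimum, without strict concavity, proximal terms or a rule for breaking ties. The error after $k$ such rounds is $O(1/k)$ for Lipschitz gradients, and it decreases geometrically for separable data. For rounds of lengths $N_k\ge 3$, convergence is guaranteed exactly when $\sum(1-\theta)^{N_k}$ diverges. For $\theta=1$ convergence can fail with one linking equation, although every subproblem encountered has a unique solution. The results are applied to resource allocation under a common budget or a minimum return.

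## 1. Introduction

The subject of this paper is the following problem RL:

RL: Maximize $z(x)=f(x)/g(x)$

over the vectors $x=(x_1,\dots,x_J)$ that satisfy the component constraints

$$x_j\in C_j;\quad j=1,\dots,J \tag{1}$$

and the linking constraints

$$Ax=\sum_j A_jx_j\in Y;\qquad G_i(x)\le 0,\quad i=1,\dots,m_2. \tag{2}$$

Each $C_j$ is a compact convex set of finite dimension, and $C$ is their product. The matrix $A$ has $m_1$ rows, $Y$ is closed and convex, and $m=m_1+m_2$. The feasible region $X$ is non-empty, with $f\ge0$ and $g>0$ on $X$. An optimal solution is denoted by $\bar x$ and its value by $\bar z$. Two assumptions are made.

**(A1)** Each of $-f$, $g$, $G_1,\dots,G_{m_2}$ has the form

$$\Psi(x)=\psi(x)+\sum_j\psi_j(x_j)+\psi_0(Ax). \tag{3}$$

The *smooth part* $\psi$ is convex and differentiable on an open convex set containing $C$. The functions $\psi_j$ and $\psi_0$ are convex and continuous on $C_j$ and $AC$.

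**(A2)** There are $\hat x\in X$ and $\sigma>0$ such that $G_i(\hat x)\le-\sigma$ for each $G_i$ with a non-zero smooth part.

Thus linear and separable constraints need no constraint qualification.

Mjelde (1983) treated differentiable $f$ and $g$ with $m=0$, by combining the methods of Dinkelbach (1967) and Oettli (1974). His algorithm visits the components cyclically. At step $n$ it maximizes $f-q_ng$ over one component, $q_n$ being the current value of the ratio. His theorem states that $q_n\to\bar z$. Later work on componentwise optimization over product sets covers pseudoconvex objectives (Grippo and Sciandrone 2000), separable non-differentiable terms (Tseng 2001), and an $O(1/k)$ rate for convex objectives (Hong *et al.* 2017).

With linking constraints several components must change together. For $m$ linear equations, groups of size $m+1$ are known to suffice when they are selected from gradient information (Tseng and Yun 2009) or at random (Necoara and Patrascu 2014). Yuan *et al.* (2024) analyse random groups under a non-linear linking equation. These methods optimize a local model of the objective.

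Less is known when the groups follow a prescribed order. Lucidi *et al.* (2007) treat one equation with bounds and add a proximal term to the subproblems. Cristofari (2019) treats the same constraints with pairs, one member of which is chosen from the current iterate; his exact line searches require strict convexity. Werner and Průša (2019) allow a general convex region and exact subproblems. They show that bounded cyclic iterates approach the groupwise optimal points if each solution is selected continuously from the relative interior of the solution set. They give no rate.

The present paper keeps both the prescribed order and the unmodified subproblems of Mjelde, and accepts any solution of a subproblem. The direct extension of his theorem is then false (Theorem 4). It becomes true when each step is shortened by a fixed proportion, however small. Theorem 1 proves this for RL and contains Mjelde's theorem as the case $m=0$. Theorem 2 gives rates, and a condition on the relaxation factors and round lengths whose sharpness is shown in § 3. Theorem 3 dispenses with (A1) and (A2), and characterizes convergence on polytopes.

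The principal tool is Lemma 2, by which a relaxed round secures a definite share of what each group could have gained at the beginning of the round. It uses no differentiability. The group size $m+1$, and the decomposition that explains it, are adapted from the work on linear equations cited above.

## 2. The relaxed componentwise algorithm

For $x\in X$ and a group $S\subseteq\{1,\dots,J\}$, let

$$X(x,S)=\{\xi\in X:\ \xi_j=x_j\text{ for all } j\notin S\}.$$

Groups $S_n$ and factors $\theta_n\in(0,1]$ are given for $n=1,2,\dots$

*Step 1*

Choose $x^0\in X$, and put $q_1=z(x^0)$ and $n=1$.

*Step 2*

Let $y^n$ be any maximizer of $F_n=f-q_ng$ on $X_n=X(x^{n-1},S_n)$. Put

$$x^n=(1-\theta_n)x^{n-1}+\theta_ny^n \tag{4}$$

and $q_{n+1}=z(x^n)$.

*Step 3*

Increase $n$ by one and repeat Step 2.

This is the *fully relaxed* algorithm. It will be seen that only the quantities entering (2) have to be relaxed. Let $Px=(P_1x_1,\dots,P_Jx_J)$, with linear maps $P_j$ such that $Ax$ and all $G_i(x)$ are determined by $Px$ for $x\in C$. In the *partially relaxed* algorithm the right side of (4) is called $\tilde x^n$, and $x^n$ is any point with

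$$x^n\in X_n,\qquad Px^n=P\tilde x^n,\qquad F_n(x^n)\ge F_n(\tilde x^n). \tag{5}$$

The choice (4) always satisfies (5). If $m=0$ one may take $P=0$, $\theta_n=1/2$ and $x^n=y^n$. With single components in cyclic order, this is Mjelde's algorithm.

The steps are assumed to be divided into consecutive finite *rounds*. In each round, every set of $\min(m+1,J)$ components must be contained in at least one of the groups used. The order is otherwise free. When one round is discussed, its steps are numbered $1,\dots,N$ and its starting point is called $x^0$.

Put $\gamma=\max_Xg$ and $\bar g=g(\bar x)$.

**Lemma 1**

For both versions of the algorithm, $0\le q_n\le q_{n+1}\le\bar z$ and

$$0\le\theta_nF_n(y^n)\le F_n(x^n)\le\gamma(q_{n+1}-q_n). \tag{6}$$

*Proof*

The iterates are feasible, so $0\le q_n\le\bar z$ and $F_n$ is concave. Since $F_n(x^{n-1})=0$, the first two inequalities in (6) follow. The rest is a consequence of $F_n(x^n)=(q_{n+1}-q_n)g(x^n)$, q.e.d.

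The steps of a round are given the weights

$$\pi_n=\theta_n\prod_{i=2}^{n-1}(1-\theta_i);\quad n=1,\dots,N, \tag{7}$$

where an empty product equals one. The next proof carries a feasible direction from a point to a convex combination involving that point. This device occurs in qualitative form in Werner and Průša (2019, Lemma 5 and Theorem 6).

**Lemma 2**

Consider $N$ consecutive steps of the fully relaxed algorithm. If $\xi^n\in X(x^1,S_n)$ for $n=1,\dots,N$, then

$$\sum_{n=1}^N\pi_nF_1(\xi^n)\le2\gamma(q_{N+1}-q_1). \tag{8}$$

This holds for any compact convex $X$, any continuous concave $f\ge0$ and any continuous convex $g>0$.

*Proof*

Put $\delta=q_{N+1}-q_1$. Since $X(x^1,S_1)=X_1$, Lemma 1 gives

$$\pi_1F_1(\xi^1)\le\theta_1F_1(y^1)\le\gamma(q_2-q_1). \tag{9}$$

Repeated use of (4) expresses $x^n$ as a convex combination

$$x^n=\rho_nx^1+\sum_{i=2}^nb_{ni}y^i,\qquad \rho_n=\prod_{i=2}^n(1-\theta_i).$$

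For a function $h$ on $X$ define the corresponding mean

$$E_n(h)=\rho_nh(x^1)+\sum_{i=2}^nb_{ni}h(y^i),$$

so that $E_n(h)=(1-\theta_n)E_{n-1}(h)+\theta_nh(y^n)$ for $n\ge2$.

Let $n\ge2$, and substitute $\xi^n$ for $x^1$ in the combination representing $x^{n-1}$. The resulting point

$$\eta=x^{n-1}+\rho_{n-1}(\xi^n-x^1)$$

is feasible and agrees with $x^{n-1}$ outside $S_n$. Hence $\eta\in X_n$, and by concavity

$$F_n(y^n)\ge F_n(\eta)\ge E_{n-1}(F_n)+\rho_{n-1}\,[F_n(\xi^n)-F_n(x^1)].$$

Here $F_n(x^1)\le0$ because $q_n\ge q_2$, and $F_n(\xi^n)\ge F_1(\xi^n)-\gamma\delta$. Also $F_{n+1}\ge F_n-\gamma(q_{n+1}-q_n)$ on $X$. The recursion for $E_n$ therefore gives

$$E_n(F_{n+1})\ge E_{n-1}(F_n)+\pi_n[F_1(\xi^n)-\gamma\delta]-\gamma(q_{n+1}-q_n).$$

Sum over $n=2,\dots,N$. One has $E_1(F_2)=0$, and $E_N(F_{N+1})\le F_{N+1}(x^N)=0$ by concavity. Since $\sum_{n\ge2}\pi_n=1-\rho_N\le1$, the result is

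$$\sum_{n=2}^N\pi_nF_1(\xi^n)\le\gamma\delta+\gamma(q_{N+1}-q_2).$$

Addition of (9) gives (8), q.e.d.

It remains to find points $\xi^n$ for which the left side of (8) is large. They are obtained from the conformal decomposition of Rockafellar (1969), as used by Tseng and Yun (2009) and Necoara and Patrascu (2014). Here it is applied to the step lengths of whole components.

The *Lipschitz case* is that in which the smooth parts of $-f$, $g$ and all $G_i$ have Lipschitz gradients on $C$, with constants $L_f$, $L_g$ and $L_G$. With $\Delta$ the largest diameter of a set $C_j$, define in that case

$$\Lambda=J\Delta^2\max\{L_f+\bar zL_g,\ \bar z\gamma L_G/\sigma\}.$$

**Lemma 3**

There is a positive non-decreasing function $\varphi$ on $(0,\infty)$, depending only on RL, with the following property. Let $0\le q<\bar z$, $F=f-qg$ and $V=(\bar z-q)\bar g$. Let $S_1,\dots,S_N$ be the groups of a round, and let $x\in X$ satisfy $F(x)\ge0$. Then there are $\xi^n\in X(x,S_n)$ with

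$$F(\xi^n)\ge0,\qquad\sum_{n=1}^NF(\xi^n)\ge\varphi(V).$$

In the Lipschitz case one may take $\varphi(V)=V^2/(4V+8\Lambda)$.

*Proof*

For $x,y\in C$ and $t\in[0,s]^J$, where $0<s\le1$, let $x(t)$ have the components $x_j+t_j(y_j-x_j)$. For each function (3) there is a non-decreasing function $\omega_\Psi$, independent of $x$, $y$ and $t$, such that $\omega_\Psi(s)\to0$ as $s\to0$ and

$$\psi(x(t))-\psi(x)-\nabla\psi(x)\cdot(x(t)-x)\le\frac{\omega_\Psi(s)}J\sum_jt_j. \tag{10}$$

Indeed, $\nabla\psi$ is uniformly continuous on $C$, and $\|x(t)-x\|$ is bounded by both $s\Delta\sqrt J$ and $\Delta\sum t_j$. If $\nabla\psi$ has the Lipschitz constant $L$, the left side is at most $\frac12L\Delta^2\sum t_j^2$, so $\omega_\Psi(s)=\frac12LJ\Delta^2s$ will do. If $\psi=0$, take $\omega_\Psi=0$.

Put $B=\bar z\gamma$, so that $F(\bar x)=V\le B$ and $F(\hat x)\ge-B$. The point

$$y=\Big(1-\frac V{4B}\Big)\bar x+\frac V{4B}\hat x$$

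is feasible and has $F(y)\ge V/2$. It also has $G_i(y)\le-\sigma V/(4B)$ for each $G_i$ with a non-zero smooth part. Choose $s\in(0,1]$ such that

$$\omega_{-f}(s)+\bar z\,\omega_g(s)\le V/4,\qquad\omega_{G_i}(s)\le\sigma V/(4B)\quad\text{for all }i.$$

Half the supremum of these values of $s$ is a choice that is non-decreasing in $V$. In the Lipschitz case take $s=V/(V+2\Lambda)$ instead. With $\omega_{-F}=\omega_{-f}+q\,\omega_g$ it follows that

$$F(y)-\omega_{-F}(s)\ge V/4,\qquad G_i(y)+\omega_{G_i}(s)\le0\quad\text{for all }i. \tag{11}$$

For the given $x$ and this $y$ define

$$c_j(\Psi)=\nabla_j\psi(x)\cdot(y_j-x_j)+\psi_j(y_j)-\psi_j(x_j).$$

The convexity of $\psi$ gives

$$\sum_jc_j(\Psi)+\psi_0(Ay)-\psi_0(Ax)\le\Psi(y)-\Psi(x). \tag{12}$$

Let $d_j=(A_j(y_j-x_j),c_j(G_1),\dots,c_j(G_{m_2}))\in\mathbb R^m$, and let $\bar d$ be the mean of the $d_j$. The pointed polyhedral cone

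$$\Big\{\lambda\in\mathbb R^J:\ \lambda\ge0,\ \sum_j\lambda_j(d_j-\bar d)=0\Big\}$$

contains $(1,\dots,1)$. As it is defined by $m$ equations, its extreme rays have at most $m+1$ non-zero entries. Write $(1,\dots,1)$ as a sum of vectors on extreme rays, and assign each vector to one group $S_n$ containing its support. This gives

$$(1,\dots,1)=\lambda^1+\dots+\lambda^N,$$

where $\lambda^n$ lies in the cone and vanishes outside $S_n$. The numbers $\mu_n=J^{-1}\sum_j\lambda_j^n$ have sum one, and

$$\sum_j\lambda^n_jd_j=\mu_n\sum_jd_j. \tag{13}$$

Put $\xi^n=x(s\lambda^n)\in C$. By (13), $A\xi^n=Ax+s\mu_n(Ay-Ax)\in Y$. By (10) and the convexity of the other terms in (3),

$$\Psi(\xi^n)\le\Psi(x)+s\sum_j\lambda_j^nc_j(\Psi)+s\mu_n[\psi_0(Ay)-\psi_0(Ax)+\omega_\Psi(s)]. \tag{14}$$

For $\Psi=G_i$, relations (11)–(14) show that

$$G_i(\xi^n)\le(1-s\mu_n)G_i(x)+s\mu_n[G_i(y)+\omega_{G_i}(s)]\le0.$$

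Thus $\xi^n\in X(x,S_n)$. For $\Psi=-F$, summation of (14) over $n$ and use of (12) give

$$\sum_n[F(\xi^n)-F(x)]\ge s[F(y)-F(x)-\omega_{-F}(s)].$$

Since $F(x)\ge0$ and $N\ge s$, (11) implies $\sum_nF(\xi^n)\ge sV/4$. Define $\varphi(V)=sV/4$, and replace $\xi^n$ by $x$ whenever $F(\xi^n)<0$, q.e.d.

The following theorem contains that of Mjelde. Its proof begins, as his does, with a convergent subsequence of rounds. It also uses the observation of Mangasarian (1988) that the gradient is constant on the solution set of a convex program.

**Theorem 1**

Let RL satisfy (A1) and (A2). Suppose that the rounds have bounded length and that $\epsilon\le\theta_n\le1-\epsilon$ for some $\epsilon>0$ and all $n$. Then every run of the partially or fully relaxed algorithm satisfies

$$\lim_{n\to\infty}q_n=\bar z.$$

*Proof*

Suppose that $q^*=\lim q_n<\bar z$. Put $F=f-q^*g$ and write $-F$ in the form (3). Since $F_n\to F$ uniformly, (6) shows that

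$$F(x^n)\to0,\qquad F(y^n)\to0,\qquad\max_{X_n}F\to0. \tag{15}$$

Select a subsequence of rounds with the same groups $S_1,\dots,S_N$, along which $x^0,\dots,x^N$ and $y^1,\dots,y^N$ converge. Limits are marked by an asterisk, and $o(1)$ refers to this subsequence.

Let $u$ be $x^n$ or $y^n$. The midpoint of $x^{n-1}$ and $u$ lies in $X_n$. By (15), $F$ vanishes at $x_*^{n-1}$ and $u_*$ and is non-positive at their midpoint. Each convex term of $-F$, and in particular $\psi$, is therefore affine on the segment between them. The tangent plane of $\psi$ at $x_*^{n-1}$ thus touches the graph at $u_*$, and is the tangent plane there too.

By induction, one affine function is tangent to $\psi$ at all the limit points. Let $\ell$ be obtained from $F$ by substituting this function for $\psi$. Then $\ell$ is concave and continuous, $\ell\ge F$ on $C$, and

$$\ell(x)=\sum_j\ell_j(x_j)-\psi_0(Ax),\qquad\ell(x^n)=o(1),\qquad\ell(y^n)=o(1) \tag{16}$$

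for certain functions $\ell_j$. Moreover

$$\max_{X_n}\ell\le o(1);\quad n=1,\dots,N. \tag{17}$$

Otherwise points of $X_n$ would have a cluster point $u_*$ with $\ell(u_*)>0$. For $u_s=(1-s)x_*^{n-1}+su_*$, (15) gives $F(u_s)\le0$, whereas $F(u_s)\ge s\ell(u_*)-o(s)>0$ for small $s>0$.

Apply Lemma 3 in each selected round, with $x=x^0$ and $q=q_1$. Along a further subsequence there are a fixed position $n$ and points $\xi\in X(x^0,S_n)$ such that

$$\ell(\xi)\ge F(\xi)\ge c-o(1),\qquad c=\varphi((\bar z-q^*)\bar g)/N>0.$$

Define $v^0=x^0$ and $v^i=(1-\theta_i)v^{i-1}+\theta_iy^i$. Then $v^i\in X$, and $Pv^i=Px^i$ by (5). With $\rho=\prod_{i<n}(1-\theta_i)\ge\epsilon^N$, the point

$$\eta=v^{n-1}+\rho(\xi-x^0)$$

is a convex combination of $\xi,y^1,\dots,y^{n-1}$ in which $\xi$ has weight $\rho$. Hence $\eta\in X$ and $\ell(\eta)\ge\epsilon^Nc-o(1)$.

Let $u$ agree with $\eta$ on $S_n$ and with $x^{n-1}$ elsewhere. Then $u\in C$ and $Pu=P\eta$. Consequently $u\in X_n$ and

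$$\ell(u)-\ell(\eta)=\sum_{j\notin S_n}[\ell_j(x_j^{n-1})-\ell_j(v_j^{n-1})]. \tag{18}$$

If $j$ belongs to none of $S_1,\dots,S_{n-1}$, its term in (18) is zero. Otherwise let $i<n$ be the last step with $j\in S_i$, so that $x_j^{n-1}=x_j^i$. Replacing the $j$th component of $x^i$ by $v_j^{n-1}$ leaves $Px^i$ unchanged, and so produces a point of $X_i$. By (16) and (17), the term of $j$ is at least $-o(1)$.

It follows that $\ell(u)\ge\epsilon^Nc-o(1)$, contrary to (17), q.e.d.

For the fully relaxed algorithm more can be said. Let $w_k$ be the smallest of the weights (7) in round $k$. Let $e_k$ be the error $\bar z-z$ at the end of that round, and $e_0$ the initial error. A round of length $N\ge2$ with a constant factor $\theta$ has

$$w_k=\theta(1-\theta)^{N-2}. \tag{19}$$

In particular $\theta=1/N$ gives $w_k\ge1/(3N)$.

**Theorem 2**

Let RL satisfy (A1) and (A2), and apply the fully relaxed algorithm with rounds of arbitrary lengths.

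(a) If $\sum w_k=\infty$, then $q_n\to\bar z$.

(b) In the Lipschitz case,

$$(w_1+\dots+w_k)\,e_k\le M,\qquad M=8\gamma(\bar ge_0+2\Lambda)/\bar g^{\,2}. \tag{20}$$

(c) If all smooth parts are zero, then

$$e_k\le e_0\prod_{i=1}^k\Big(1-\frac{\bar g\,w_i}{8\gamma}\Big). \tag{21}$$

*Proof*

The errors may be assumed positive. In round $k$ apply Lemma 3 with $q=q_1$ and $x=x^1$, which is permitted by (6). Inserting the points obtained into Lemma 2 gives

$$2\gamma(e_{k-1}-e_k)\ge w_k\,\varphi(\bar ge_{k-1}). \tag{22}$$

If $e_k$ had a positive limit, summation of (22) would bound $\sum w_k$. This proves (a).

In the Lipschitz case (22) gives $e_{k-1}-e_k\ge w_ke_{k-1}^2/M$. Hence $1/e_k-1/e_{k-1}\ge w_k/M$, and (b) follows by summation. In case (c), $\Lambda=0$ and $\varphi(V)=V/4$, so (22) gives (21), q.e.d.

No condition number of $A$ enters these bounds. Part (c) covers arbitrary separable data in (A1), with no differentiability or strong concavity.

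Lemma 2 also applies to other regions and other groups. Let $\mathcal S$ be any non-empty family of groups. In the next theorem the $S_n$ are taken from $\mathcal S$, and a round is a stretch of steps that uses every member of $\mathcal S$. Define the best groupwise improvement at $x$ by

$$\Gamma(x)=\max\{z(\xi)-z(x):\ \xi\in X(x,S),\ S\in\mathcal S\}.$$

**Theorem 3**

Let $X$ be any non-empty compact convex set, on which $f\ge0$ is continuous and concave and $g>0$ is continuous and convex. Let $u^k$ be the iterate of the fully relaxed algorithm after the first step of round $k$. Then

$$\sum_kw_k\Gamma(u^k)\le2\gamma e_0/\min_Xg. \tag{23}$$

If $X$ is a polytope and $\sum w_k=\infty$, then $q_n\to\bar z$ for all starting points and all runs if and only if every $x\in X$ with $\Gamma(x)=0$ is optimal.

*Proof*

In Lemma 2 let one of the $\xi^n$ attain $\Gamma(u^k)$, and let the others equal $u^k$. This gives $w_k\Gamma(u^k)\min_Xg\le2\gamma(e_{k-1}-e_k)$, and (23) follows.

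Let $X$ be a polytope and $\sum w_k=\infty$. Along some subsequence $\Gamma(u^k)\to0$ and $u^k\to x$, so $\lim q_n=z(x)$. Take $S\in\mathcal S$, $\xi\in X(x,S)$ and $0<t<1$. Near $x$ the polytope coincides with a cone with apex $x$. Hence $v^k=x+(u^k-x)/t$ is feasible for large $k$ in the subsequence, and

$$u^k+(1-t)(\xi-x)=(1-t)\xi+tv^k\in X(u^k,S).$$

In the limit, $z(x+(1-t)(\xi-x))\le z(x)$. Letting $t\to0$ shows that $\Gamma(x)=0$, which proves sufficiency. Conversely, if $\Gamma(x)=0$, then $x^n=y^n=x$ is a possible run, q.e.d.

## 3. Necessity of the conditions

Part (a) of the next theorem, together with (19) and Theorem 2(a), gives the exact criterion announced in the abstract. Parts (b) and (c) concern unrelaxed steps. Powell (1973) obtained cycling on a product set from a non-convex objective. In the examples below the problem is convex, and the cycling comes from the linking equation.

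**Theorem 4**

There are problems RL with $J=3$, $g=1$, boxes $C_j$ and one linking equation for which the fully relaxed algorithm, with pairs as groups, behaves as follows.

(a) Let $N_k\ge3$ and $\theta^{(k)}\in(0,1]$ be given, with $\theta^{(k+1)}\le\kappa\theta^{(k)}$ for some constant $\kappa$. If

$$\sum_k\theta^{(k)}(1-\theta^{(k)})^{N_k-2}<\infty,$$

then $\lim q_n<\bar z$ for some run whose $k$th round has length $N_k$ and constant factor $\theta^{(k)}$.

(b) With $\theta_n=1$ and the cyclic order $\{1,2\},\{2,3\},\{3,1\}$, there is a run in which every subproblem has a unique solution and $q_n\le\bar z-2$ for all $n$.

(c) With $\theta_n=1$ and a fixed linear $f$, every sequence of pairs admits a run with $q_n=\bar z-2$ for all $n$.

*Proof*

(a) Maximize $x_1$ subject to $x_1+x_2+x_3=1$ and $0\le x_j\le1$, starting from $(0,0,1)$. The error is $x_2+x_3$. An odd round consists of $\{1,2\}$, then $N_k-2$ copies of $\{2,3\}$, then $\{1,3\}$. An even round has the reverse order.

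In a step with the pair $\{2,3\}$ every point of $X_n$ is optimal. Choose $y_3^n=0$ in odd rounds and $y_2^n=0$ in even rounds. The component that is next paired with component 1 then holds at most the fraction $(1-\theta^{(k)})^{N_k-2}$ of the error. The last step of round $k$ and the first step of round $k+1$ together remove at most the fraction

$$\epsilon_k=(1-\theta^{(k)})^{N_k-2}\,[1-(1-\theta^{(k)})(1-\theta^{(k+1)})]\le(1+\kappa)w_k$$

of the error. No other step changes the error. Since $\epsilon_k<1$ and $\sum\epsilon_k<\infty$, the error remains at least $\prod(1-\epsilon_k)>0$.

(b) Let $x_j=(s_j,t_j,a_j)\in[0,1]^2\times[-1,1]$, with indices modulo 3, and put $\tau_j=s_j+t_j$. The linking equation is $\sum_j(t_j-s_j)=0$. Let $f=18-\Psi$, where

$$\Psi=\sum_j\tau_j+(a_1+a_2+a_3)^2+\sum_j\frac{a_{j-1}^2}{1+\tau_j}.$$

This function is convex and differentiable where all $\tau_j>-1$. On $C$ it satisfies $0\le\Psi\le18$, and $\bar z=18$ is attained at $x=0$.

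Call component $j$ *occupied* if $(s_j,t_j)$ is $(1,0)$ or $(0,1)$. Consider a step with the pair $\{i,i+1\}$, in which the fixed component $i-1$ is occupied and has $a_{i-1}=\alpha\ne0$. The linking equation forces $\tau_i+\tau_{i+1}\ge1$. There is exactly one point of $X_n$ with

$$\tau_i=1,\qquad\tau_{i+1}=0,\qquad a_i=-\alpha/4,\qquad a_{i+1}=-\alpha/2, \tag{24}$$

and component $i$ is occupied there. At this point

$$\frac{\partial\Psi}{\partial a_i}=\frac{\partial\Psi}{\partial a_{i+1}}=0,\qquad0<\frac{\partial\Psi}{\partial\tau_i}=1-\frac{\alpha^2}4<\frac{\partial\Psi}{\partial\tau_{i+1}}=1-\frac{\alpha^2}{16}.$$

The linearization of $\Psi$ at (24) is thus minimized on $X_n$ precisely when $\tau_i=1$ and $\tau_{i+1}=0$. By convexity, (24) solves the subproblem, and every solution has these values of $\tau_i$ and $\tau_{i+1}$. Strict convexity in $(a_i,a_{i+1})$ makes the solution unique.

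In the next step the fixed component is $i$, which is occupied and has $a_i\neq0$, so the argument repeats. Start from $x_1=(1,0,0)$, $x_2=(0,0,0)$, $x_3=(0,1,1)$. Two components are occupied at every iterate, and therefore $\Psi\ge2$ throughout.

(c) Delete the variables $a_j$ and take $f=6-\sum\tau_j$. Start from a feasible point with two occupied components that do not form the pair $S_1$, the third component being zero.

Suppose that, before step $n$, the occupied components do not form $S_n$. The fixed component is then occupied, and the subproblem is solved by occupying either member of $S_n$ and setting the other to zero. The two choices give different occupied pairs, so one of them avoids $S_{n+1}$. The value therefore stays at 4, while $\bar z=6$, q.e.d.

The other conditions, and the rates, are tested by simpler examples.

*The groups.* Suppose that a set $T$ of $m+1$ components is contained in no group. Take $C_j=[0,1]$, use $m$ equations to make the $x_j$ with $j\in T$ equal, and maximize their sum. Started at zero, these components never move.

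*The Slater point.* The single inequality $(x_1-x_2)^2+(x_2-x_3)^2\le0$ violates (A2), and no pair of components can move under it.

*The rate in (20).* On $[0,1]^2$ take $g=1$ and $f=1+\epsilon(x_1+x_2)-\frac12(x_1-x_2)^2$, with single components as groups and the origin as starting point. A step increases $\max(x_1,x_2)$ by at most $\epsilon$. For $\epsilon=1/(2n)$ the error after $n$ steps is at least $1/(2n)$, while $M$ is bounded independently of $n$. The order $1/k$ in (20) is thus best possible for the class.

*The rate in (21).* With constant $\theta$ and $N$, the run in part (a) satisfies $(1-2w)^k\le e_k\le(1-w/8)^k$, where $w$ is given by (19). The weight $w$ therefore has the correct order.

## 4. Application to a resource allocation problem

The allocation problem of Mjelde (1983), with resources $j=1,\dots,J$ and activities $l=1,\dots,K$, is to maximize

$$z=\sum_lr_l\Big(\sum_j\alpha_{jl}x_{jl}\Big)\Big/\Big(\beta_0+\sum_{j,l}\beta_{jl}x_{jl}\Big)$$

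subject to $\sum_lx_{jl}\le h_j$ and $x\ge0$. Here $\alpha_{jl},\beta_{jl}\ge0$ and $\beta_0>0$. The returns $r_l$ are concave, increasing and differentiable, with $r_l(0)=0$. Two natural additions are a common budget and a minimum return:

$$\sum_{j,l}\beta_{jl}x_{jl}\le b, \tag{25}$$

$$\sum_lr_l\Big(\sum_j\alpha_{jl}x_{jl}\Big)\ge r_0. \tag{26}$$

Optimization of one resource at a time is then insufficient. For example, let $z=(x_1+2x_2)/(1+x_1+x_2)$, with $0\le x_j\le1$ and $x_1+x_2\le1$. The point $(1,0)$ cannot be improved through either resource, but has only half the optimal value.

If (25) is added, then $m=1$, and Theorems 1 and 2 apply with pairs of resources. In Theorem 1 one may take $P_jx_j=\sum_l\beta_{jl}x_{jl}$, so that only the expenditures on the two resources are relaxed. Pairs also suffice if (26) is added instead, provided that some feasible allocation satisfies it strictly. Under the same proviso, triples suffice when both are added. If the derivatives $r_l'$ are Lipschitz, a fixed cycle of $N$ groups with full relaxation and $\theta=1/N$ gives $e_k\le3NM/k$.

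A return that is only continuous and concave, such as a piecewise linear one, is admitted by making its argument a row of $A$. This increases the group size by one. If all $K$ returns are treated in this way, (26) can be included in $Y$, and all smooth parts can be taken to be zero. For a feasible problem, a fixed cycle through the groups of $\min(K+2,J)$ resources, with full relaxation and any fixed $\theta\in(0,1)$, then converges geometrically by (21). No Slater point is needed.

## 5. Concluding remarks

Mjelde's treatment of several planning periods requires separate constraints for each period. With the resource–period pairs as components, Theorems 1 and 2 also admit constraints that connect the periods, such as a budget for the whole horizon.

The results concern the objective values and do not assert convergence of the iterates. The rates have been proved only for the fully relaxed algorithm. A round that uses groups of exactly $m+1$ components has at least $\binom J{m+1}$ steps, so the method is intended for problems with few linking conditions.
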